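# How Many Reference Refreshes Does Strategy-Proofness Survive?

Claude

*Autonomous unpublished manuscript*

## Abstract

KL-regularization toward a reference policy makes the von Neumann winner approximately strategy-proof: one rater out of $n$ gains only $O(1/n)$ by lying. Several alignment algorithms apply this rule repeatedly, taking each output as the next reference. We determine how long the guarantee lasts. Fix the regularization strength, and suppose the initial reference gives every alternative probability at least $e^{-D}$. For $D\ge C\log T$, the number of raters needed to keep every rater's gain below a small constant for $T$ rounds is
$$\exp\Big(\Theta\big(T^{3/4}\min\{T,D\}^{1/4}\big)\Big).$$
The lower bound uses strict rankings and a nearly uniform reference. Thus $O(\log^{4/3}n)$ rounds can destroy the protection that regularization provides. In contrast, $O(T)$ raters suffice for the refreshed Borda rule.

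## 1 Introduction

An alignment method can be read as a voting rule in which raters rank a model's possible outputs. The von Neumann winner, or maximal lottery, has strong axiomatic credentials, but one rater can manipulate it even in an arbitrarily large electorate. *Provable Guarantees from Practical Regularization for Alignment with Human Preferences* (Anonymous) shows that a KL penalty of strength $\tau$ repairs this. It limits the gain of $k$ out of $n$ raters to $O(k/(\tau n))$.

That result assumes that raters have no influence on the reference policy. Algorithms such as COMAL (Liu et al., 2024) and magnetic preference optimization (Wang et al., 2025) solve the regularized game, replace the reference by the solution, and repeat. We therefore ask:

*For how many rounds does strategy-proofness last when the reference policy is the previous winner?*

### 1.1 Our Approach

We follow the perturbation caused by one misreport. Measured by its variance under the current policy, it is never expanded by solving a regularized game. It can nevertheless grow because the policy, and hence the norm, moves between rounds. The total KL movement is at most $D$, so the problem is to find how much amplification this budget can buy. The extremal mechanism is parametric resonance, in which rare alternatives rise and fall in a rhythm that pumps the perturbation.

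### 1.2 Our Results

We prove that $T$ rounds amplify a misreport by at most $\exp(O(T^{3/4}\min\{T,D\}^{1/4}))$ (Theorem 4.2). We then construct elections that attain this exponent and turn it into a constant gain for one rater (Theorem 4.3). Stated in terms of rounds, electorates of at least $n$ raters are protected for
$$\Theta\Big(\log n+\big(\log^4 n/D\big)^{1/3}\Big)$$
rounds, provided $D\ge C\log\log n$. The refreshed Borda rule is protected for $\Omega(n)$ rounds (Proposition 5.1).

## 2 Related Work

Munos et al. (2024) introduced the regularized preference game. Refreshing the reference is the entropic proximal point method, whose convergence is studied by Perolat et al. (2021), Liu et al. (2024) and Wang et al. (2025). Chen et al. (2026) study oscillation and contraction in related iterative alignment dynamics.

Euclidean proximal steps are nonexpansive (Rockafellar, 1976), whereas explicit multiplicative weights is chaotic in zero-sum games (Cheung & Piliouras, 2019). The closest work is by Vansover-Hager et al. (2026), who show that entropic mirror descent with constant step size has worst-case initialization sensitivity $e^{\Theta(T)}$. Their entropic example perturbs a coordinate of tiny mass, and its amplification is $O(e^D)$. Our two runs share their initialization, the amplification far exceeds $e^D$ when $T\gg D$, and our upper bound is subexponential whenever $D=o(T)$.

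They also use a clock coordinate to drive a transverse instability, with a specially designed regularizer. Attia & Koren (2021) destabilize accelerated gradient descent by varying curvature. Our construction shares this resonance principle, but must generate it from one fixed election within the KL budget. We realize margins by pairs of rankings, following McGarvey (1953).

## 3 The model of alignment with a refreshed reference

Each of $n$ raters strictly ranks a finite set $\mathcal A$. For distributions $\pi,\pi'$, let
$$\mathcal P_h(\pi,\pi')=\Pr_{a\sim\pi,b\sim\pi'}[a\succ_h b]-\Pr_{a\sim\pi,b\sim\pi'}[b\succ_h a].$$
The margin matrix is $M_{ab}=\frac1n\sum_h\mathcal P_h(a,b)$. Fix $\tau>0$ and a reference $\mu$ with $\min_a\mu(a)\ge e^{-D}$.

Set $\pi_0=\mu$, and let $\pi_t$ be the unique equilibrium strategy (Munos et al., 2024) of the game
$$\pi^\top M\pi'-\tau D_{\rm KL}(\pi\|\pi_{t-1})+\tau D_{\rm KL}(\pi'\|\pi_{t-1}).$$
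Equivalently, $\pi_t$ is the unique solution of
$$\pi_t(a)\propto\pi_{t-1}(a)\exp\big((M\pi_t)_a/\tau\big).\tag{1}$$
The rule $F^T$ outputs $\pi_T$. Rankings are reported once and used in every round.

**Definition 3.1.** Suppose $k$ raters misreport and change the output from $\pi$ to $\pi'$. Their *gain* is the average of $\mathcal P_h(\pi',\pi)$ over their true rankings. A rule is *$(k,\gamma)$-approximately strategy-proof* if this gain never exceeds $\gamma$.

**Definition 3.2.** The *safe electorate size* $n_\gamma(T,D)$ is the least $n_0$ such that $F^t$ is $(1,\gamma)$-approximately strategy-proof for all $t\le T$, all $n\ge n_0$, and all $\mathcal A,\mu$ as above.

## 4 The refreshed von Neumann winner rule

### 4.1 Stability under refreshes

We first recall the standard bound on the movement of a proximal point method.

**Lemma 4.1.** $\sum_{t\ge1}D_{\rm KL}(\pi_t\|\pi_{t-1})\le D$.

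*Proof.* Write (1) as $\log(\pi_t/\pi_{t-1})=M\pi_t/\tau+c_t$. Averaging under $\pi_t$ gives $c_t=D_{\rm KL}(\pi_t\|\pi_{t-1})$. An unregularized winner $\pi^*$ satisfies $\pi^{*\top}M\pi_t\ge0$. Averaging under $\pi^*$ and summing gives $\sum_{t\le T}c_t\le\mathbb E_{\pi^*}\log(\pi_T/\mu)\le D$. □

**Theorem 4.2.** *The rule $F^T$ is $(k,\gamma)$-approximately strategy-proof for*
$$\gamma=\frac{2k}{n}\Big(1+\frac T\tau\Big)\exp\Big(\sqrt{8/\tau}\;T^{3/4}\min\{2T,D\}^{1/4}\Big).$$

*Proof.* The misreport adds to $M$ an antisymmetric matrix $\Delta$ with entries bounded by $\varepsilon=2k/n$. Interpolate linearly, and let $\zeta_t$ be the derivative of $\log\pi_t$ along the segment. Writing $M$ for the current matrix, we have $\zeta_0=0$, $\mathbb E_{\pi_t}\zeta_t=0$, and
$$\zeta_t=\zeta_{t-1}+\tau^{-1}\big(M(\pi_t\zeta_t)+\Delta\pi_t\big)+\text{const}.\tag{2}$$
Pairing with the coordinatewise product $\pi_t\zeta_t$ eliminates the $M$ term and the constant. Hence
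$$\|\zeta_t\|_{L^2(\pi_t)}\le\|\zeta_{t-1}\|_{L^2(\pi_t)}+\varepsilon/\tau.\tag{3}$$
The same pairing shows that the linearization of (1) is nonsingular, which justifies differentiating.

Put
$$a_t=\|\zeta_t\|_{L^2(\pi_t)}+\varepsilon,\qquad b_t=\max\zeta_t-\min\zeta_t,\qquad h_t=\|\sqrt{\pi_t}-\sqrt{\pi_{t-1}}\|_2.$$
Since $\|\zeta_t\|_\infty\le b_t$, (3) and (2) give
$$a_t\le a_{t-1}+h_tb_{t-1}+\varepsilon/\tau,\qquad b_t\le b_{t-1}+2a_t/\tau.$$
For any $\vartheta>0$, the potential $\Phi_t=a_t+\vartheta b_t$ therefore satisfies
$$\Phi_t\le(1+2\vartheta/\tau)\big((1+h_t/\vartheta)\Phi_{t-1}+\varepsilon/\tau\big).$$
Thus $\Phi_T\le\varepsilon(1+T/\tau)\exp(2\vartheta T/\tau+\sum_t h_t/\vartheta)$.

We have $h_t^2\le\min\{2,D_{\rm KL}(\pi_t\|\pi_{t-1})\}$, so Lemma 4.1 gives $\sum_th_t\le\sqrt{T\min\{2T,D\}}$. Optimizing $\vartheta$ yields $a_T\le\gamma$. The derivative of $\pi_T$ has $\ell_1$-norm at most $a_T$, so $\|\pi_T'-\pi_T\|_1\le\gamma$. Finally, $\mathcal P_h(\pi',\pi)\le\|\pi'-\pi\|_1$ because $\mathcal P_h(\pi,\pi)=0$. □

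### 4.2 Refreshing destroys approximate strategy-proofness

Our main result shows that this exponent is attained.

**Theorem 4.3.** *For every $\tau>0$ there are $\gamma_\tau,c_\tau,C_\tau>0$ with the following property. If $T\ge C_\tau$ and $D\ge C_\tau\log T$, there is an election with*
$$n\ge\exp\big(c_\tau T^{3/4}\min\{T,D\}^{1/4}\big)$$
*raters in which one rater gains more than $\gamma_\tau$ under $F^t$, for some $t\le T$. All reference probabilities are at least $e^{-D}$ and are within a factor of two of one another.*

The proof is in Section A. For intuition, give every alternative two copies, $+$ and $-$. Let $2x$ be the log-odds of $+$ among certain rare alternatives, and $2y$ the log-odds among the rest. A matching-pennies interaction gives roughly $\dot x=y$ and $\dot y=-r(t)x$, where $r(t)$ is the rare mass.

A pulse in $r$ of width $q$ and height about $q^{-2}$ can multiply $(x,y)$ by a large constant. To produce such pulses, the remaining mass need only move at speed $q^{-2}$, at a KL cost of $q^{-4}$ per round. The budget $D$ then lasts $T\approx Dq^4$ rounds, and pays for $T/q\approx T^{3/4}D^{1/4}$ pulses.

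**Corollary 4.4.** *For fixed $\tau$ and $0<\gamma\le\gamma_\tau$, throughout the range of Theorem 4.3,*
$$\log n_\gamma(T,D)=\Theta\big(T^{3/4}\min\{T,D\}^{1/4}\big).$$

## 5 The Borda count rule

Let $r_a=|\mathcal A|^{-1}\sum_bM_{ab}$ be the normalized Borda score. The refreshed Borda rule maximizes $\mathbb E_\pi r-\tau D_{\rm KL}(\pi\|\pi_{t-1})$ in round $t$.

**Proposition 5.1.** *After $T$ rounds, the refreshed Borda rule is $(k,2kT/(\tau n))$-approximately strategy-proof.*

*Proof.* The output is proportional to $\mu e^{Tr/\tau}$, and a misreport changes each score by at most $2k/n$. Along the interpolating segment, the derivative of the output thus has $\ell_1$-norm at most $2kT/(\tau n)$. □

For Borda, refreshing $T$ times is the same as solving once with strength $\tau/T$. For the von Neumann winner, the single solve obeys the same linear bound, by (3). Theorem 4.3 shows that refreshing does not, so weaker effective regularization cannot explain the instability.

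## 6 Discussion

Among the two ways of reducing regularization bias, lowering $\tau$ has far better worst-case incentives than refreshing the reference.

The lower bound is a worst-case statement. Its margins, reference and electorate size are tuned, and its constants are poor. We do not claim that such resonance occurs on natural data. The optimal exponent remains open for a fixed number of alternatives and a fixed reference.

## References

Anonymous. Provable guarantees from practical regularization for alignment with human preferences. Manuscript under review.

A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

Y. Chen, Y. He, M. I. Jordan, and F. Yao. How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180, 2026.

Y. K. Cheung and G. Piliouras. Vortices instead of equilibria in minmax optimization. *COLT*, 2019.

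Y. Liu, A. Oikonomou, W. Zheng, Y. Cai, and A. Cohan. COMAL: A convergent meta-algorithm for aligning LLMs with general preferences. arXiv:2410.23223, 2024.

D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 1953.

R. Munos et al. Nash learning from human feedback. *ICML*, 2024.

J. Perolat et al. From Poincaré recurrence to convergence in imperfect information games. *ICML*, 2021.

R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 1976.

S. Vansover-Hager, M. Schliserman, O. Schlisselberg, and T. Koren. Mirror descent beyond Euclidean stability. arXiv:2606.11431, 2026.

M. Wang et al. Magnetic preference optimization. *ICLR*, 2025. arXiv:2410.16714.

## A Proof of Theorem 4.3

Fix constants in the following order:

1. large integers $G$, then $R$;
2. a positive $\kappa\le\min\{1,1/\tau\}/100$ with $\tau\kappa$ rational;
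3. small positive $\lambda$, then $\xi$, then $\theta$, with $1/\lambda$ and $1/\theta$ integers.

Let $J,L$ be integers that are large in terms of these constants, and set
$$q=\frac{2RJ}\lambda,\quad \ell=Rq,\quad B=2\ell J=\lambda q^2,\quad N=\frac{LB}R,$$
$$S=(NG+1)B,\quad p=\frac1{\kappa^2q^2\sqrt R},\quad\delta=e^{-GL/2}.$$
Assume $L\ge\log S$, so that $\delta\le S^{-10}$. The choice of $\lambda$ makes $pB=\lambda/(\kappa^2\sqrt R)$ as small as we wish.

Below, $O(\cdot)$ hides absolute constants, $c,C>0$ depend at most on $G$, and $o(1)$ tends to zero as $J\to\infty$, uniformly in $L$. For $t<s$, the sum $\sum_{u=s+1}^t$ means $-\sum_{u=t+1}^s$.

### A.1 A game that generates pulses

The base alternatives are *sites* $0,\dots,N$ and *pulses*. Put $t_i=iGB$ and $\iota(t)=\lfloor t/(GB)\rfloor$. Site $\iota(t)$ will lead at time $t$.

Each site $i\ge3L$ owns $J$ pulses, with peak times $t_i+\ell,t_i+3\ell,\dots,t_i+(2J-1)\ell$. List these times as $s_1<\dots<s_P$, where $P\ge NJ/2$. Site $N$ also owns a final pulse $\star$, with $s_\star=S$. There are at most $S$ base alternatives.

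A site and its pulses form a *family*, and $i(a)$ is the family of $a$. Write $\bar\pi_t(i)$ for the mass of family $i$, and $r_t$ for the total mass of all pulses.

Let $\Lambda_{ii'}=\operatorname{sign}(i-i')$ if $|\lfloor i/(4L)\rfloor-\lfloor i'/(4L)\rfloor|\le1$, and let $\Lambda_{ii'}=0$ otherwise. Define
$$A_{ab}=\Lambda_{i(a),i(b)}/B+\lambda\big(v_a(b)-v_b(a)\big).$$
Here $v_a=0$ for sites. With $\mathbf1_i$ the indicator of site $i$, a pulse $j\ne\star$ of family $i$ and the final pulse have
$$v_j=\beta_j\mathbf1_{i-1}-\mathbf1_i-\alpha_j\mathbf1_{i-3L},\qquad v_\star=100\cdot\mathbf1_N-\alpha_\star\mathbf1_{N-3L}.$$
Finally, put
$$e_t(i)=\max\big\{e^{-\operatorname{dist}(t,[t_i,t_{i+1}])/(2B)},\delta\big\},\qquad d_{tj}=\min\{|t-s_j|,B\}/q.$$
Note that $e_t(i)=\delta$ when $|i-\iota(t)|>L$.

**Lemma A.1.** *There are $\alpha_j\in[0,5]$, $\beta_j\in[1,4]$ and $\pi_0\ge e^{-CL}$ such that the run $\pi_t\propto\pi_{t-1}e^{A\pi_t}$ satisfies, for every pulse $j$ and $t\le S$,*
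$$\pi_t(j)\le Cp\big(e_t(i(j))e^{-cd_{tj}^2}+\delta\big),\qquad r_t\le Cp.\tag{4}$$
*Moreover, $\pi_t(j)\ge cp$ if $|t-s_j|\le q$, and $\pi_S(N)\ge0.7$.*

*Proof.* Consider the tuples $((\pi_t)_{0\le t\le S},\alpha,\beta)$ of distributions and parameters in the stated ranges that satisfy
$$\bar\pi_t(i)\le2e_t(i),\qquad r_t\le1/B,\qquad \sum_t\sum_{\text{pulses }j\text{ of }i}\pi_t(j)\le1.\tag{5}$$
They form a nonempty compact convex set. We construct a continuous self-map and apply Brouwer's theorem.

Summing the first constraint, and using total mass one when $\iota(t)=i$, gives
$$\sum_t\big|\bar\pi_t(i)-\mathbf1[\iota(t)=i]\big|=O(B).\tag{6}$$
The force $f_t(i)=-\lambda\sum_jv_j(i)\pi_t(j)$ on site $i$ satisfies $|f_t(i)|=O(\lambda/B)$ and $\sum_t|f_t(i)|=O(\lambda)$.

**Step 1: the sites.** Define site weights by
$$w_t(i)=w_{t-1}(i)e^{(A\pi_t)_i},\qquad w_0(0)=1,\qquad w_{t_i}(i)=w_{t_i}(i-1)\quad(i\ge1).$$
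Let $\rho_t(i)=\log(w_t(i)/w_t(i-1))$. When $|\iota(t)-i|\le2L$,
$$\rho_t(i)-\rho_{t-1}(i)=\frac{\bar\pi_t(i-1)+\bar\pi_t(i)+O(N\delta)}B+f_t(i)-f_t(i-1).$$
For $|t-t_i|\le GB/2$, this increment lies in $[0.9/B,1.1/B]$. By (6), throughout $|\iota(t)-i|\le2L$ we also have
$$\rho_t(i)=\operatorname{sign}(t-t_i)\min\{|t-t_i|/B,G\}+O(1).$$
Hence $\rho_t(i)$ has the sign of $t-t_i$ and modulus at least half this minimum. Summing over consecutive sites gives
$$w_t(i)\le e_t(i)\,w_t(\iota(t))\quad\text{when }|i-\iota(t)|\le2L.\tag{7}$$

For now, cap the other weights by setting $\hat w_t(i)=\min\{w_t(i),e_t(i)w_t(\iota(t))\}$. Let $\nu_t$ be $\hat w_t$ scaled to total mass $1-r_t$. Then $\nu_t\le e_t$, and (6) also holds for $\nu_t$.

**Step 2: the pulses.** Fix a pulse $j$ of family $i$, and write $s=s_j$. Put $\hat\beta_j=e^{\rho_s(i)}\in[1,4]$ and $h_t=\hat\beta_j\nu_t(i-1)-\nu_t(i)$. For $\star$, put $h_t=100\nu_t(N)$ instead. Define
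$$\hat\alpha_j=\frac{\sum_{u=1}^sh_u}{\sum_{u=1}^s\nu_u(i-3L)},\qquad Q_t=\lambda\sum_{u=1}^t\big(h_u-\hat\alpha_j\nu_u(i-3L)\big).$$
By (6), the denominator is $(G+O(1))B$ and the numerator lies in $[0,(4G+O(1))B]$. Thus $\hat\alpha_j\in[0,5]$, and $Q_0=Q_s=0$.

If $\iota(t)<i-L-1$, then $Q_t\le100S\delta\le1$ and $e_t(i)=\delta$. Otherwise,
$$Q_t=\lambda\sum_{u=s+1}^th_u+O(S\delta).$$
For $j\ne\star$ and $|\iota(u)-i|<2L$, we have $h_u=\nu_u(i-1)(e^{\rho_s(i)}-e^{\rho_u(i)})$. By Step 1, this has the sign of $s-u$, and
$$c|u-s|/B\le|h_u|\le C|u-s|/B\quad\text{for }|u-s|\le B.\tag{8}$$
At all remaining times, $h_u=O(\delta)$. For $\star$, we have $h_u\ge0$, and $h_u\ge c$ on $[S-B,S]$. Since $\lambda/B=q^{-2}$, in both cases $Q_t\le C-cd_{tj}^2$ when $\iota(t)\ge i-L-1$. Also $Q_t\ge-C$ for $|t-s|\le q$ if $j\ne\star$, and for $t=S$ if $j=\star$.

The lower bound in the lemma is asserted for $\star$ only at $t=S$, and is used only there.

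Give the pulse the weight $\hat w_t(j)=\hat w_t(i)\chi_t(j)$, where
$$\chi_t(j)=p\exp\Big(Q_t-\sum_{u=1}^tf_u(i)\Big)\le Cp.$$
Let $Z_t$ be the total capped weight, and set $\hat\pi_t=\hat w_t/Z_t$. Then $\hat\pi_t$ satisfies the first bound of (4) and the lower bound near the peaks.

Peaks are at least $\ell$ apart, and $B/q=2RJ$. Summing the first bound of (4) therefore gives $\hat r_t\le Cp$, and bounds the last sum in (5) by $CpB$. Family $i$ has mass at most $(1+C(J+1)p)e_t(i)$. Since $pB$ is small, $\hat\pi$ satisfies (5). The inequality $\rho_S(N)\ge0.9$ gives $\hat\pi_S(N)\ge0.7$.

The map $(\pi,\alpha,\beta)\mapsto(\hat\pi,\hat\alpha,\hat\beta)$ is continuous, so it has a fixed point. There, $\nu_t=\pi_t$ on sites. Setting $w_t(j)=w_t(i(j))\chi_t(j)$ gives $w_t=w_{t-1}e^{A\pi_t}$ on all base alternatives.

**Step 3: the caps are inactive.** Families at distance less than $2L$ from $\iota(t)$ are uncapped at times $t-1$ and $t$. The others have total mass $O(N\delta)$ at both times. Using $\pi_t^\top A\pi_t=0$, we get
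$$\frac{Z_{t-1}}{Z_t}=\mathbb E_{\pi_t}e^{-A\pi_t}+O(N\delta)=1+O\big(\mathbb E_{\pi_t}(A\pi_t)^2+N\delta\big).$$
Sites have $|(A\pi_t)_i|\le2/B$. By (8), pulses $j\ne\star$ have $|(A\pi_t)_j|\le2/B+Cd_{tj}/q$. By (4), these alternatives contribute at most $C(B^{-2}+pq^{-2})\le CB^{-2}$ per round, while $\star$ contributes at most $C$ over all rounds.

Thus $\log Z_t$ varies by at most $CS/B^2+C\le CL/R+C$. Since $1\le Z_t/w_t(\iota(t))\le C$, it follows that $|\log w_t(\iota(t))|\le L$ for all $t$.

Each row of $\Lambda$ has at most $12L$ nonzero entries, so (6) gives
$$\log w_t(i)=\log w_{t_i}(i)+\frac1B\sum_{u=t_i+1}^t\Lambda_{i,\iota(u)}+O(L).$$
If $|i-\iota(t)|>2L$, this is at most $-2GL+O(L)$, so (7) holds for these sites too. Hence $\pi_t\propto w_t$, and $(\pi_t)$ is a true run.

The same formula gives $\log w_0(i)\ge-CL$. Finally, $w_0(j)=p\,w_0(i(j))$ and $p\ge1/S\ge e^{-L}$. □

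### A.2 The election

Give each base alternative two copies $(a,\sigma)$, $\sigma=\pm1$, each with reference mass $\pi_0(a)/2$. Let $\psi$ be the indicator of the sites. Let $\phi$ equal $0$ on sites, $\theta$ on $\star$, and $1$ on other pulses. The target value of $M/\tau$ is
$$A_{ab}+\kappa\sigma\sigma'(\phi_a\psi_b-\psi_a\phi_b).\tag{9}$$

Call a matrix *simple* if the alternatives split into weakly ordered groups, with entries giving the comparison sign within groups and zero across groups. A simple matrix is the average of two strict rankings: list the groups in opposite orders, and break ties in opposite ways.

The terms of (9) decompose into simple matrices as follows.

- The $\Lambda$ term uses three. Divide the families into blocks of length $4L$. Use increasing order on each of the two pairings of adjacent blocks, and decreasing order within single blocks.
- The vectors $v_j$ form three star forests centered at sites, each with weights of one sign. Slicing by weight uses $O(S)$ simple matrices, with total coefficient at most $110\lambda$.
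- The sign term uses four simple matrices with coefficient $\kappa$ and four with coefficient $\kappa\theta$.

After multiplication by $\tau$, the coefficients sum to at most $1/2$. Let $n$ be a multiple of a fixed even integer $n_0$ for which $n_0\tau\kappa\theta/2$ is an integer, and put $\epsilon=1/(\tau n)$. Represent a coefficient $z$ by $\lfloor nz/2\rfloor$ pairs of raters, and fill the electorate with pairs of opposite rankings. This realizes the sign term exactly, and realizes $A$ with a sign-independent error $O(S\epsilon)$.

One member of a filler pair is the manipulator. For a sign $\sigma^*$ chosen later, her ranking is
$$(\star,\sigma^*)\succ(\text{other pulses},\sigma^*)\succ(\text{sites},-)\succ(\text{sites},+)\succ(\text{other pulses},-\sigma^*)\succ(\star,-\sigma^*).$$
Order the blocks internally so that flipping all signs reverses the ranking. She lies by exchanging the two site blocks. This adds $\epsilon(\sigma-\sigma')\psi_a\psi_b$ to $M/\tau$. Neither margin matrix depends on $\sigma^*$.

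By uniqueness, the truthful run is invariant under flipping all signs. By (1), the manipulated run has weights $w'_t(a)\exp(\sigma(\phi_ax_t+\psi_ay_t))$, with $w'_0=w_0$ and $x_0=y_0=0$. Write $\pi'_t$ for its marginal on base alternatives, and $r'_t$ for its pulse mass. Then
$$\begin{aligned}
x_t-x_{t-1}&=\kappa(1-r'_t)\tanh y_t,\\
y_t-y_{t-1}&=-\kappa\sum_j\phi_j\pi'_t(j)\tanh(\phi_jx_t)+\epsilon(1-r'_t),\\
\log(w'_t/w'_{t-1})&=A\pi'_t+O(S\epsilon).
\end{aligned}\tag{10}$$

### A.3 Each pulse amplifies the misreport

First consider the linear system, started at zero,
$$x_t-x_{t-1}=m_ty_t,\qquad y_t-y_{t-1}=-k_tx_t+\epsilon_t,\tag{11}$$
where $m_t=\kappa(1-r_t)$, $k_t=\kappa\sum_j\phi_j^2\pi_t(j)$ and $\epsilon_t=\epsilon(1-r_t)$.

Cut $(0,S]$ into $P$ *periods* at the midpoints between $s_1,\dots,s_P$. Period $j$ ends at $s_j+\ell_j$, where $\ell_j\ge\ell$. At that time, measure states by the norm $|x|+\kappa\ell_j|y|$, and let $X_j$ be the norm of the solution of (11). Put
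$$X_0=\kappa\epsilon s_1^2,\qquad g_j=\frac{\ell_j}{q\sqrt R}\ge\sqrt R.$$

**Lemma A.2.**

*(i) At the end of period $j$, the numbers $x$ and $\kappa\ell_jy$ have the same sign, and both have modulus in $[cg_jX_{j-1},Cg_jX_{j-1}]$.*

*(ii) Replace the coefficients of (11) by complex numbers of at most twice their modulus. Start period $j$ from a state of norm at most $X$, or from zero if $j=1$. If $X\ge X_0$ or the forcing is zero, then the final norm and all $|x_t|,|y_t|$ in the period are at most $Cg_jX$.*

*Proof.* Write $s=s_j$ and $W_t=1+|t-s|/q$. With sums restricted to the period, Lemma A.1 gives
$$\kappa q\sum_tk_tW_t^2\le\frac C{\sqrt R},\qquad \kappa q\sum_{|t-s|\le q}k_t\ge\frac c{\sqrt R}.\tag{12}$$
For the upper bound, note that $s$ is the nearest of $s_1,\dots,s_P$ and that $\theta\le1/R$. The Gaussian parts of (4) therefore contribute at most $C\kappa pq$ to the sum. The parts with $|t-s_{j'}|>B$ contribute at most $C\kappa pq\,J(RJ)^3e^{-cR^2J^2}$. In the long first period, this uses the exponential decay of $\sum_{i\ge3L}e_t(i)$ before $t_{3L}$. The $\delta$ terms are negligible.

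Let $(\bar x,\bar y)$ solve the system with $k=0$ from the same initial state. Under the hypotheses of (ii),
$$|\bar x_t|\le CX\big(1+(t-s)_+/\ell\big),\qquad|\bar y_t|\le CX/(\kappa\ell).\tag{13}$$
With $m[u,t]=\sum_{v=u}^tm_v$, we have
$$x_t=\bar x_t-\sum_{u\le t}k_ux_u\,m[u,t],\qquad y_t=\bar y_t-\sum_{u\le t}k_ux_u.\tag{14}$$
Since $|m[u,t]|\le2\kappa qW_tW_u$, the first sum defines an operator of norm at most $C/\sqrt R$ for the norm $\max_t|x_t|/W_t$. Hence
$$|x_t|\le CXW_t,\qquad|x_t-\bar x_t|\le CXW_t/\sqrt R.\tag{15}$$
Substituting into (14), and using (12) with $|m[u,t]|\le4\kappa\ell_jW_u$, proves (ii).

We prove (i) by induction, with $X=X_{j-1}\ge X_0$. Up to an overall sign, $\bar x_t\ge0$ throughout the period, and $\bar x_t\ge X/10$ for $|t-s|\le q$. For $j=1$, this follows from $\bar x_t\ge\kappa\epsilon t^2/8$. For $j>1$, it follows from the induction hypothesis, because the forcing changes $\bar x_t$ by at most $\kappa\epsilon(GB)^2\le X/L^2$.

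At the end of the period, (12) thus places both $\sum k_u\bar x_um[u,t]$ and $\kappa\ell_j\sum k_u\bar x_u$ in $[cg_jX,Cg_jX]$. By (13) and (15), all other contributions to $x_t$ and $\kappa\ell_jy_t$ in (14) are at most $Cg_jX/\sqrt R$. Taking $R$ large proves (i). □

In particular, $X_j\ge\Gamma X_{j-1}$ for $\Gamma=R^{1/3}$. Since $X_P$ is proportional to $1/n$, we can choose a multiple $n$ of $n_0$ with $X_P\in[\xi/2,\xi]$. Then
$$\epsilon\le\Gamma^{-P},\qquad n\ge\Gamma^P/\tau.\tag{16}$$

From now on, $x_t,y_t$ denote the nonlinear solution of (10).

**Lemma A.3.** *At time $S$, we have $c\xi\le|x_S|\le2\xi$ and $|y_S|\le2\xi/(\kappa\ell)$. Moreover, $\pi'_S(N)\ge0.6$, $\pi'_S(\star)\ge cp$ and $r'_S\le Cp$.*

*Proof.* Put $u_t=\log(w'_t/w_t)$ and
$$V_t=p^{-1/2}\max_{\rm sites}|u_t|+\max_{\rm pulses}|u_t|,\qquad E_t=x_t^2+y_t^2.$$
Let $\eta_j$ be the maximum of $V_t+E_t$ in period $j$. Assume for now that
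$$\eta_j\le\xi\,\Gamma^{-(P-j)/2}\quad\text{for all }j.\tag{17}$$
We will improve this bound by a factor of two.

We have $\pi'_t(a)\propto\pi_t(a)e^{u_t(a)}\cosh(\phi_ax_t+\psi_ay_t)$. Divide these weights by $\cosh y_t$ and use $r_t\le Cp$. The relative difference between $\pi'_t$ and $\pi_t$ is then at most $C\sqrt p\,(V_t+E_t)$ on sites and $C(V_t+E_t)$ on pulses.

Entries of $A$ are $O(\lambda)$, and those between sites are at most $1/B\le\lambda\sqrt p$. Hence (10) gives
$$V_t\le V_{t-1}+\omega(V_t+E_t)+S^2\epsilon,\qquad\omega=C\lambda\sqrt p.\tag{18}$$

Since $\tanh(z)/z=1+O(z^2)$, the first two equations of (10) have the form (11), with coefficients changed by a relative amount at most $C\eta_j$. Let $z_jX_j$ be the distance between the nonlinear and linear states at the end of period $j$, with $z_0=0$.

For a common initial state, interpolate the two sets of coefficients by a complex parameter. Lemma A.2(ii) bounds the final state on a disc of radius $c/\eta_j$. By the Schwarz lemma, the change of coefficients contributes at most $C\eta_jg_jX_{j-1}$. The unforced case of (ii) bounds the effect of the different initial states. Dividing by $X_j$ gives
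$$z_j\le C(z_{j-1}+\eta_j).$$
Taking $\sqrt\Gamma\ge2C$, (17) yields $z_j\le C\xi$. Another application of (ii) gives $E_t\le C\xi^2\Gamma^{-2(P-j)}$ in period $j$.

For $t$ in period $j$, the placement of peaks gives $S-t+1\le C(P-j+1)B/J$. Also $\omega B/J\le C\lambda R^{3/4}/\kappa$. For small $\lambda$, therefore, $2\omega(S-t+1)\le P-j+1$. Iterating (18), and using (16) and $S^3\le e^P$, gives
$$V_t\le\sum_{v\le t}e^{2\omega(S-v+1)}(\omega E_v+S^2\epsilon)\le C\xi^2\Gamma^{-(P-j)}+(e^2/\Gamma)^P.$$
For small $\xi$ and large $P$, this improves (17) by a factor of two.

To remove the assumption, scale the misreport and the rounding error by a common factor in $[0,1]$. The run depends continuously on this factor, all $\eta_j$ vanish at zero, and the improvement holds uniformly. So (17) holds at factor one. The conclusions follow from $z_P\le C\xi$, Lemma A.2(i) and Lemma A.1. □

### A.4 Turning amplification into a constant gain

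It remains to let $\star$ acquire constant mass. Fix a small $\gamma_0>0$ depending only on $G$, and put $H=\lceil\log(1/p)/(40\lambda)\rceil$. Stop when $\pi'_t(\star)$ first reaches $\gamma_0$, or at time $S+H$ if that is earlier.

We show by induction that $|x_t|\le1/2$ and $\pi'_t(N)\ge0.55$ up to and including the stopping time. One round changes $x$ by at most $\kappa$ and each log-probability by at most $3\kappa$. At the next time $t$, we therefore have $|x_t|\le1$, $\pi'_t(N)\ge1/2$ and $\pi'_t(\star)\le2\gamma_0$.

Between $S$ and $t$, the quantity $\log(w'(\star)/w'(N))$ increases by at least $45\lambda$ per round. All the cosh factors cancel or are bounded: $|x|\le1$, and we include $|y|\le1/2$ in the induction, so that $|y_t|\le1$. Thus
$$\pi'_u(\star)\le C\gamma_0e^{-45\lambda(t-u)}\qquad(S\le u\le t).\tag{19}$$
Since $(A\pi'_u)_N\ge-100\lambda\pi'_u(\star)$, the log-weight of site $N$ falls by at most $C\gamma_0+o(1)$. The log-weights of other pulses rise by at most $5\lambda$ per round. Their total mass is therefore at most $Cpe^{5\lambda H}\le Cp^{7/8}$.

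It follows that every site's log-weight changes by at most $C\gamma_0+o(1)$, which gives $\pi'_t(N)\ge0.55$. Summing (10), first for $y$ and then for $x$, and using (19), we obtain
$$|y_t|\le C\theta^2/\lambda+o(1),\qquad|x_t-x_S|\le C\theta^2/\lambda^2+o(1).$$
For small $\theta$, this closes the induction and gives $|x_t|\ge c\xi$. Since $pe^{45\lambda H}\to\infty$, the mass of $\star$ does reach $\gamma_0$ by time $S+H\le2S$.

At the stopping time $t$, choose $\sigma^*=\operatorname{sign}x_t$. Let $U(a,\sigma)$ be the manipulator's preference $\mathcal P_h$ for $(a,\sigma)$ against the truthful output. That output is sign-symmetric, so $U$ is odd in $\sigma$. Her ranking gives $U(\star,\sigma^*)\ge1/2$ and $U(j,\sigma^*)\ge0$ for all other pulses. Her gain is therefore
$$\sum_a\pi'_t(a)\tanh(\phi_ax_t+\psi_ay_t)\,U(a,+)\ \ge\ \frac{\gamma_0}2\tanh(c\theta\xi)-\frac{C\theta^2}\lambda-o(1).$$
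For small $\theta$ and large $J$, this exceeds a constant $\gamma_\tau>0$.

Finally, there is a constant $K$ depending only on $\tau$ such that
$$2S\le KLJ^4,\qquad P\ge LJ^3/K,\qquad\min\mu\ge e^{-KL}.$$
Take $L=\lfloor c'\min\{T,D\}\rfloor$ and $J=\lfloor(T/(KL))^{1/4}\rfloor$, with $c'>0$ small in terms of $\tau$. For $C_\tau$ large, both integers exceed the required thresholds, and $L\ge\log T\ge\log S$. By (16),
$$\log n\ge c_\tau T^{3/4}\min\{T,D\}^{1/4}.$$

To make the reference nearly uniform, split each alternative $a$ into $\lfloor\mu(a)/\min\mu\rfloor$ clones of equal mass. Rank clones consecutively, in opposite orders within each pair of raters. All masses now lie in $[\min\mu,2\min\mu)$, and both the dynamics and the gain are unchanged. □
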